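\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Eff}{\mathscr{E}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
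\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}

\title{The efficient frontier of two quasiconvex risk measures\\ can nearly fill the simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A portfolio manager minimizes one risk measure while a regulator caps another. As the cap varies, the optimal portfolio traces a curve, the efficient frontier. If either risk measure is convex, even after a change of scale, this curve has zero volume. We prove that quasiconvexity allows the opposite extreme. In every bounded arbitrage-free market with at least three nonredundant assets, there are two continuous, strictly monotone, cash-subadditive, quasiconvex risk measures whose frontier is a simple arc containing all but an arbitrarily small fraction of the portfolios. We then determine exactly how much reward for diversification rules this out. If averaging two portfolios at distance $s$ is worth a cash amount of order $\delta(s)$, then frontiers of positive volume exist if and only if
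\[
\int_0^1\frac{\log(1/s)}{s\log(1/\delta(s))}\,ds<+\infty .
\]
Sufficiency rests on an ordered Kakeya-type construction, and necessity on a square function estimate. The phenomenon also occurs for law-invariant risk measures in a market with a bond, a stock and a call option. The same construction shows that the contract curve of two consumers with continuous, strictly monotone, strictly convex preferences can nearly fill the Edgeworth box.\\[5pt]
\textbf{Keywords and phrases:} portfolio optimization, quasiconvex risk measure, efficient frontier, contract curve, Nikodym set, modulus of convexity\\[5pt]
\textbf{Mathematics Subject Classification (2020):} 26B25, 28A75, 90C29, 91G10, 91G70.
\end{abstract}

\section{Introduction}\label{intro}

The preference for diversification has been expressed by successively weaker axioms on risk measures. Coherence was relaxed to convexity, and \cite{cmmm} and \cite{dk} proposed to keep only quasiconvexity, which says that a mixture of two positions is no riskier than the worse of the two. The last step enlarges the class once translativity is given up, for instance in favor of the cash-subadditivity of \cite{ekr}.

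Portfolio optimization has followed the same path. \cite{aa} minimize one coherent risk measure subject to a cap $r$ on a second one. \cite{ararat} studies this problem for quasiconvex risk measures. That work treats a convex objective by a single dual problem and a general quasiconvex objective by bisection. Its examples, convex risk measures and certainty equivalents, are all increasing transformations of convex functionals. This leaves a basic question. Does the quasiconvex problem produce a new kind of portfolio choice, or could its optimal portfolios always have come from a convex problem?

It has been known since \cite{definetti} and \cite{fenchel} that a quasiconvex function need not become convex under any change of scale; see also \cite{kannai}. This does not answer the question, since very different risk measures can have the same optimal portfolios. In consumer theory, finitely many observed choices cannot separate concave from quasiconcave utilities \citep{afriat}, although infinitely many can \citep{reny}. The known results on efficient sets suggest that little changes. These sets are contractible for strictly quasiconvex criteria \citep{benoist}, and they are diffeomorphic to simplices for smooth strongly convex criteria under a rank condition \citep{hamada}. For two strictly quasiconvex criteria, the efficient frontier is an arc parametrized by $r$, just as in the convex case.

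In this paper, we show that the two cases differ as much as they possibly could in terms of volume. If one of the risk measures is an increasing transformation of a convex functional, then almost no portfolio lies on the frontier (Proposition~\ref{convexnull}). In contrast, there is a single pair of quasiconvex risk measures for which $99\%$ of all portfolios are uniquely optimal, each for its own value of $r$ (Theorem~\ref{thm1}). Such a pair exists in every bounded arbitrage-free market with at least three nonredundant assets, and the percentage may be computed with any given probability distribution on portfolios. Hence the usual qualitative axioms do not imply that efficient portfolios are rare.

We also find the exact quantitative axiom that does imply it. Suppose that averaging two portfolios at distance $s$ allows one to withdraw a cash amount of order $\delta(s)$ without exceeding the larger of their risks. If the integral in the abstract diverges, then this property of just one of the risk measures forces the frontier to be a null set (Theorem~\ref{thm2}). If it converges, then both risk measures in Theorem~\ref{thm1} can be chosen with this property. For $\delta(s)=\exp(-(\log(1/s))^a)$, the transition takes place at $a=2$.

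The closest earlier results that we know are geometric. \cite{osgood} constructed arcs of positive area. \cite{pr} constructed a Peano curve whose initial and final segments have convex images; that curve is not injective, whereas a frontier is. \cite{nikodym} found a planar set of full measure in a square, each point of which lies on a line that otherwise misses the set, and \cite{falconer} treated higher dimensions. We need a compact set of this kind whose hyperplanes also cut it in a nested way, each one separating the earlier points from the later ones. Our basic building block is inspired by the tree of \cite{perron}. The logarithmic relation between its thickness and its loss of area is the one familiar from the Kakeya problem \citep{cordoba,keich}. Since every level set of our risk measures meets the frontier at most once, we also obtain a convex version of Katok's paradoxical foliation \citep{milnor}. The idea of bounding a sum of squared geometric defects over all scales, which we use in the converse, is in the spirit of \cite{jones}. None of these results is used in our proofs.

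Section~\ref{setup} fixes the terminology and Section~\ref{problem} introduces the frontier. Section~\ref{convexcase} treats the convex case. In Section~\ref{quasicase}, we first construct large frontiers (Section~\ref{sect1}) and then prove that the integral condition is necessary (Section~\ref{sect2}). Section~\ref{examples} discusses explicit moduli, law-invariant risk measures and the Edgeworth box.

\section{Quasiconvex risk measures}\label{setup}

We write $|\cdot|$ for the Euclidean norm and for one-dimensional Lebesgue measure, and $\vol$ for Lebesgue measure in higher dimensions. A number is called dyadic if it belongs to $2^{\Z}\coloneqq\{2^i\mid i\in\Z\}$. Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space. For a functional $\rho\colon L^\infty\to\R$, we consider the following properties, in which $Y,Y'\in L^\infty$ are arbitrary.
\begin{enumerate}[\bf (i)]
\item \textbf{Monotonicity:} $Y\le Y'$ implies $\rho(Y)\ge\rho(Y')$. It is \emph{strict} if, in addition, $Y\ne Y'$ makes the inequality strict.
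\item \textbf{Quasiconvexity:} $\rho(\lambda Y+(1-\lambda)Y')\le\max\{\rho(Y),\rho(Y')\}$ for $\lambda\in(0,1)$.
\item \textbf{Cash-subadditivity:} $\rho(Y+y)\ge\rho(Y)-y$ for $y\ge0$.
\item \textbf{Translativity:} $\rho(Y+y)=\rho(Y)-y$ for $y\in\R$.
\end{enumerate}
A \emph{quasiconvex risk measure} satisfies (i) and (ii). A \emph{convex risk measure} is a convex functional that satisfies (i) and (iv).

The strength of quasiconvexity will be measured by a \emph{modulus}, by which we mean a continuous nondecreasing function $\delta\colon[0,\infty)\to[0,\frac12]$ that vanishes exactly at $0$. Given a modulus, we set $h(u)\coloneqq\log_2(1/\delta(2^{-u}))\ge1$ for $u\in\R$, and
\begin{equation}\label{test}
I(\delta)\coloneqq\int_0^1\frac{\log(1/s)}{s\log(1/\delta(s))}\,ds=\log 2\int_0^\infty\frac{u}{h(u)}\,du .
\end{equation}
Since $h$ is nondecreasing, $I(\delta)$ is finite if and only if $\sum_{j\ge1}j/h(j)$ is finite. In that case, integrating over $[u/2,u]$ shows that $h(u)/u^2\to\infty$ as $u\to\infty$.

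\section{Portfolio optimization problem}\label{problem}

Let $X=(X_1,\ldots,X_n)^\T$ be a bounded random vector of asset returns, where $n\ge3$. Put
\[
\W\coloneqq\{w\in\R^n_+\mid\one^\T w=1\},\qquad \V\coloneqq\{v\in\R^n\mid \one^\T v=0\}.
\]
We identify the affine hull of $\W$ isometrically with $\R^d$, where $d\coloneqq n-1\ge2$, and measure volumes there. Note that $\diam\W\le2$. The following no-arbitrage and nonredundancy condition is in force throughout.

\begin{assumption}\label{market}
There are a probability measure $\Q$ equivalent to $\mathbb P$ and a number $m$ such that $\E^\Q[X_i]=m$ for every $i$. Moreover, $v^\T X\ne0$ for every $v\in\V\setminus\{0\}$.
\end{assumption}

Let $\rho_1,\rho_2$ be quasiconvex risk measures and write $g_j(w)\coloneqq\rho_j(w^\T X)$. We always assume that $g_1,g_2$ are continuous on $\W$. For $r\in\R$, the problem of \cite{ararat} is
\begin{equation}
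\text{minimize }\ g_1(w)\quad\text{subject to }\ g_2(w)\le r,\ \ w\in\W.\tag{$\PP(r)$}
\end{equation}

\begin{definition}
The \emph{efficient frontier} $\Eff$ is the set of all $w\in\W$ such that $w$ is the unique optimal solution of $(\PP(r))$ for some $r\in\R$.
\end{definition}

Uniqueness excludes trivial examples such as $g_2=-g_1$ with $g_1$ affine, where every portfolio is optimal for some $r$ because of ties. Taking $r=g_2(w)$, we see that
\begin{equation}\label{effchar}
w\in\Eff\quad\Longleftrightarrow\quad\text{no }w'\in\W\setminus\{w\}\text{ satisfies }g_1(w')\le g_1(w)\text{ and }g_2(w')\le g_2(w).
\end{equation}
In particular, the two risk measures play symmetric roles.

\begin{lemma}\label{basic}
\begin{enumerate}[(i)]
\item $\Eff$ is a Borel set, and $(g_1(p)-g_1(q))(g_2(p)-g_2(q))<0$ for distinct $p,q\in\Eff$.
\item Suppose that $g_j(\frac{w+w'}2)<\max\{g_j(w),g_j(w')\}$ for $j\in\{1,2\}$ and all distinct $w,w'\in\W$. Then each feasible problem $(\PP(r))$ has a unique solution $w(r)$, and $r\mapsto w(r)$ is a homeomorphism from a compact interval onto $\Eff$.
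\end{enumerate}
\end{lemma}

\begin{proof}
(i) The inequality follows from \eqref{effchar}. For each $i\ge1$, the portfolios $w$ for which the condition in \eqref{effchar} is violated by some $w'$ with $|w-w'|\ge1/i$ form a compact set. The union of these sets is $\W\setminus\Eff$.

(ii) Solutions exist by compactness. They are unique because the midpoint of two solutions would be feasible and better. If $w\notin\Eff$, then some midpoint is strictly better than $w$ in both criteria, hence also better than all points near $w$. So $\Eff$ is compact.

Let $w^1$ minimize $g_1$ over $\W$, and put $r_0\coloneqq\min_\W g_2$, $r_1\coloneqq g_2(w^1)$. Then $g_2(\Eff)\subseteq[r_0,r_1]$ by \eqref{effchar}. For $r\in[r_0,r_1]$ we have $g_2(w(r))=r$, since otherwise $w(r)+2^{-i}(w^1-w(r))$ would be feasible and better than $w(r)$ for large $i$. Thus $g_2$ is a continuous bijection from $\Eff$ onto $[r_0,r_1]$ with inverse $r\mapsto w(r)$.
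\end{proof}

The next property quantifies the benefit of diversification in units of cash. It is unchanged when $\rho$ is composed with a strictly increasing function.

\begin{definition}\label{divers}
Let $\delta$ be a modulus. A quasiconvex risk measure $\rho$ is \emph{$\delta$-diversifying} if there is $c>0$ such that
\[
\rho\Big(\tfrac12(w+w')^\T X-c\,\delta(|w-w'|)\Big)\le\max\{\rho(w^\T X),\rho((w')^\T X)\},\qquad w,w'\in\W .
\]
\end{definition}

If $\rho_1,\rho_2$ are strictly monotone and $\delta$-diversifying, then Lemma~\ref{basic}(ii) applies.

\section{The frontier when one risk measure is convex}\label{convexcase}

The following benchmark covers convex functionals as well as certainty equivalents of strictly increasing, real-valued, convex loss functions.

\begin{proposition}\label{convexnull}
Suppose that $f\coloneqq\phi\circ g_j$ is convex on $\W$ for some $j\in\{1,2\}$ and some strictly increasing $\phi\colon g_j(\W)\to\R$. Then $\vol(\Eff)=0$.
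\end{proposition}

\begin{proof}
The function $f$ is locally Lipschitz on the interior $\W^\circ$ of $\W$. It is injective on $\Eff$ by Lemma~\ref{basic}(i). Denoting the Hausdorff measure by $\mathscr H^{d-1}$ and recalling that $d\ge2$, we get from the coarea formula \citep[Section~3.4]{eg} that
\[
\int_{\Eff\cap\W^\circ}|\nabla f(w)|\,dw=\int_\R\mathscr H^{d-1}\big(\Eff\cap\W^\circ\cap\{f=t\}\big)\,dt=0 .
\]
Hence $\nabla f=0$ at almost every point of $\Eff$. Such points minimize $f$, and $\Eff$ contains at most one minimizer.
\end{proof}

\section{The frontier when both risk measures are quasiconvex}\label{quasicase}

\subsection{First main result: constructing large frontiers}\label{sect1}

At an efficient portfolio, a hyperplane separates the earlier part of the frontier from the later part. We first build a large set with this property and then fit risk measures to it.

The basic step replaces a square by an ordered family of shorter parallelograms and loses little area. The prolongations of two parallelograms may cross, but only at abscissas where neither of the two is present.

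\begin{lemma}\label{strips}
For every integer $k>10$, there is a finite sequence of triples $(J_\alpha,L_\alpha,\theta_\alpha)$ with the following properties. Each $J_\alpha\subseteq[0,1]$ is a closed interval with $|J_\alpha|\ge1/k$, each $L_\alpha\colon\R\to\R$ is affine, $\theta_\alpha\ge2^{-k}/(k+4)$, and
\begin{enumerate}[(a)]
\item $0\le L_\alpha\le L_\alpha+\theta_\alpha\le1$ on $[0,1]$;
\item $L_\alpha+\theta_\alpha\le L_{\alpha'}$ on $J_\alpha\cup J_{\alpha'}$ whenever $\alpha<\alpha'$;
\item $\sum_\alpha|J_\alpha|\theta_\alpha\ge1-7/k$ and $\sum_\alpha|J_\alpha|^2\theta_\alpha\le2/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
We define sequences $\mathcal S_N$ of triples $(L,\theta,a)$. A triple stands for the strip $L(u)\le y\le L(u)+\theta$, of which the part $u\ge a$ will be kept. Let $\mathcal S_0$ be empty. Let $\mathcal S_{N+1}$ be the concatenation of four blocks:
\[
(0,\tfrac12,2);\qquad\Big(\frac{1+L(u-1)}2,\frac\theta2,a+1\Big);\qquad\Big(\frac{u+L(u-1)}2,\frac\theta2,a+1\Big);\qquad(u-\tfrac12,\tfrac12,2).
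\]
In each of the two middle blocks, $(L,\theta,a)$ runs through $\mathcal S_N$ in order. We claim that every strip satisfies
\begin{equation}\label{range}
\min\{0,u-1\}\le L(u)\le L(u)+\theta\le\max\{u,1\},\qquad u\in\R .
\end{equation}
Indeed, if this holds for $\mathcal S_N$, then at abscissa $u$ the four blocks of $\mathcal S_{N+1}$ lie in
\[
[0,\tfrac12],\quad\big[\min\{\tfrac12,\tfrac{u-1}2\},\max\{\tfrac u2,1\}\big],\quad\big[\min\{\tfrac u2,u-1\},\max\{u-\tfrac12,\tfrac{u+1}2\}\big],\quad[u-\tfrac12,u],
\]
respectively, and \eqref{range} follows for $\mathcal S_{N+1}$.

For $u\ge2$, these four intervals are $[0,\frac12]$, $[\frac12,\frac u2]$, $[\frac u2,u-\frac12]$, $[u-\frac12,u]$. Since $a\ge2$ for every triple, induction gives
\begin{equation}\label{order}
L(u)+\theta\le L'(u)\quad\text{for }u\ge\min\{a,a'\},\quad\text{whenever }(L,\theta,a)\text{ precedes }(L',\theta',a').
\end{equation}
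Moreover, for each $a\in\{2,\ldots,N+1\}$, the strips of $\mathcal S_N$ with this value of $a$ have thickness $2^{1-a}$ each and total thickness $1$.

Take $N=k-2$, restrict $u$ to $[0,k]$, and attach the interval $[a,k]$ to each strip. By \eqref{range}, all strips lie in $\{-1\le y\le u+1\}$. Append, in reverse order, their images under $(u,y)\mapsto(k-u,k+2-y)$. These lie in $\{u+1\le y\le k+3\}$. Finally, rescale $[0,k]\times[-1,k+3]$ to the unit square. Then (a) and the bounds on $|J_\alpha|$ and $\theta_\alpha$ are clear, and (b) follows from \eqref{order}. The two sums in (c) are
\[
\frac{2\sum_{l=1}^{k-2}l}{k(k+4)}\ge1-\frac7k,\qquad\frac{2\sum_{l=1}^{k-2}l^2}{k^2(k+4)}\le\frac23 .\qedhere
\]
\end{proof}

To iterate this step, we write points of $\R^d$ as $(x,y)\in\R^{d-1}\times\R$. A \emph{cell} is a set
\[
Q=\{(x,y)\mid x\in B,\ L(x)\le y\le L(x)+\theta\},
\]
where the base $B$ is a product of nondegenerate compact intervals, $L$ is affine, and the thickness $\theta$ is positive. Let $\HH(Q)$ be the compact set of all affine functions $H\colon\R^{d-1}\to\R$ with $L\le H\le L+\theta$ on $B$. Let $l_i(Q)$ be the length of the $i^{\text{th}}$ side of $B$.

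\begin{lemma}\label{children}
Let $Q$ be a cell of thickness $\theta$, let $i\in\{1,\ldots,d-1\}$, and let $k>10$ be an integer. There is a finite sequence of disjoint cells $Q_\alpha\subseteq Q$, with thicknesses in $[8^{-k}\theta,\theta/2]$, such that
\begin{enumerate}[(a)]
\item $\HH(Q_\alpha)\subseteq\HH(Q)$;
\item $\sgn(\alpha'-\alpha)\,(y-H(x))\ge8^{-k}\theta$ whenever $\alpha\ne\alpha'$, $H\in\HH(Q_\alpha)$ and $(x,y)\in Q_{\alpha'}$;
\item $\sum_\alpha\vol(Q_\alpha)\ge(1-10/k)\vol(Q)$ and $\sum_\alpha l_i(Q_\alpha)\vol(Q_\alpha)\le\frac23\,l_i(Q)\vol(Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
After rescaling the base and replacing $y$ by $(y-L(x))/\theta$, we may assume that $Q=[0,1]^d$. For each triple $(J,L,\theta')$ of Lemma~\ref{strips}, put $\sigma\coloneqq\theta'/k^2$ and form the cells
\[
\big\{(x,y)\mid x\in[0,1]^{d-1},\ x_i\in J,\ \ 0\le y-L(x_i)-j\sigma\le(1-\tfrac1k)\sigma\big\},\qquad j=k,\ldots,k^2-k-1 .
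\]
Order them first by the triple and then by $j$. Note that $\sigma/k\ge8^{-k}$, which gives the lower bound on the thicknesses.

Let $Q_\alpha$ be one of these cells and let $H\in\HH(Q_\alpha)$. Fix all coordinates except $x_i$. The affine function $H-L-j\sigma$ of $x_i$ takes values in $[0,\sigma]$ on $J$. Since $|J|\ge1/k$, it takes values in $[-(k-1)\sigma,k\sigma]$ on $[0,1]$. Therefore
\begin{equation}\label{margin}
L(x_i)+\sigma\le H(x)\le L(x_i)+\theta'-\sigma,\qquad x\in[0,1]^{d-1}.
\end{equation}
Together with Lemma~\ref{strips}(a), this proves (a). For cells that come from different triples, (b) follows from \eqref{margin} and Lemma~\ref{strips}(b). Cells that come from the same triple have a common base and vertical gaps of at least $\sigma/k$, so (b) holds for them as well. Disjointness follows from (b). Finally, each parallelogram retains the fraction $(1-\frac2k)(1-\frac1k)$ of its area, so (c) follows from Lemma~\ref{strips}(c).
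\end{proof}

\begin{definition}\label{sepdef}
Let $\delta$ be a modulus. A nonempty compact set $E\subseteq\R^d$ is \emph{$\delta$-separated} if there are $c>0$, a continuous injective function $\tau\colon E\to\R$, and a compact set $\K$ of pairs $(p,\ell)$ with the following properties. In each pair, $p\in E$ and $\ell\colon\R^d\to\R$ is affine with $\ell(p)=0$. Every $p\in E$ occurs in some pair. Moreover,
\begin{equation}\label{sep}
\sgn(\tau(q)-\tau(p))\,\ell(q)\ge\max\big\{|\tau(q)-\tau(p)|,\ c\,\delta(|q-p|)\big\},\qquad(p,\ell)\in\K,\ q\in E .
\end{equation}
\end{definition}

This property passes to translates and to nonempty compact subsets.

\begin{proposition}\label{bigset}
Suppose that $I(\delta)<+\infty$. For every cell $Q_0$ and every $\varepsilon>0$, there is a $\delta$-separated set $E\subseteq Q_0$ with $\vol(Q_0\setminus E)<\varepsilon$. All the functions $\ell$ can be taken of the form $\ell(x,y)=y-H(x)$ with $H\in\HH(Q_0)$.
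\end{proposition}

\begin{proof}
We may assume that $\varepsilon<\vol(Q_0)$. Fix $a>0$ so small that $\lambda\coloneqq4^{-a}>(2/3)^{1/(d-1)}$. For $j\ge1$, let
\[
b_j\coloneqq\int_{aj/2}^\infty\frac{du}{h(u)}\ge\frac{aj}{2h(aj)},\qquad k_j\coloneqq\max\Big\{k_*,\Big\lfloor\frac a{6b_j}\Big\rfloor\Big\}.
\]
The sequence $(b_j)$ is decreasing, and it is summable by \eqref{test}. Hence we can fix an integer $k_*>10$ so large that $\vol(Q_0)\sum_j10/k_j<\varepsilon/2$. The maximum is attained by its second term for all large $j$, so there is a constant $C$ with
\begin{equation}\label{budget}
3(k_1+\ldots+k_j)\le C+\frac{aj}{2b_j}\le C+h(aj),\qquad j\ge1 .
\end{equation}

Generation $0$ consists of $Q_0$. To obtain generation $j$, apply Lemma~\ref{children} with $k=k_j$ to every cell of generation $j-1$, letting $i$ run cyclically through $1,\ldots,d-1$ as $j$ increases. Order each generation lexicographically. Let $E_\infty$ be the set of points $p$ that lie in a cell $Q_j(p)$ of generation $j$ for every $j$. Then $\vol(Q_0\setminus E_\infty)<\varepsilon/2$.

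By Lemma~\ref{children}(a), the slopes of all cells are uniformly bounded. Thus the diameter of a cell is at most a constant times the sum of its side lengths and its thickness. The thickness is at least halved in each generation, so Lemma~\ref{children}(c) gives
\[
\int_{E_\infty}\diam Q_j(p)\,dp\le C'(2/3)^{j/(d-1)}
\]
for a constant $C'$. It follows that $\sum_j\lambda^{-j}\diam Q_j(p)<+\infty$ for almost every $p\in E_\infty$. Hence, for large $M$, the compact set
\[
E\coloneqq\{p\in E_\infty\mid\diam Q_j(p)\le M\lambda^j\text{ for every }j\ge0\}
\]
satisfies $\vol(Q_0\setminus E)<\varepsilon$.

Let $\K$ consist of the pairs $(p,\ell)$ with $p\in E$ and $\ell(x,y)=y-H(x)$, where $H\in\bigcap_j\HH(Q_j(p))$. These intersections are nonempty by Lemma~\ref{children}(a). The set $\K$ is compact because each generation consists of finitely many disjoint compact cells. We have $\ell(p)=0$ because the thicknesses tend to zero.

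Let $\theta_0$ be the thickness of $Q_0$ and put $\gamma_j\coloneqq\theta_0\,8^{-(k_1+\ldots+k_j)}$. Let $\nu_j(p)\in(0,1]$ be the rank of $Q_j(p)$ in its generation divided by the size of that generation. The function
\[
\tau(p)\coloneqq\sum_{j\ge1}2^{-j}\gamma_j\nu_j(p)
\]
is continuous on $E$. Let $p,q\in E$ be distinct and let $j$ be the first generation with $Q_j(p)\ne Q_j(q)$. Then $0<|\tau(q)-\tau(p)|\le\gamma_j$, and the sign of $\tau(q)-\tau(p)$ is given by the order of these two cells. By Lemma~\ref{children}(b), the left side of \eqref{sep} is at least $\gamma_j$.

It remains to compare $\gamma_j$ with $\delta(|q-p|)$. We have $|q-p|\le M\lambda^{j-1}$, which is at most $2^{-aj}$ for all large $j$. By \eqref{budget}, $\gamma_j\ge\theta_02^{-C}\delta(2^{-aj})$. Hence \eqref{sep} holds, after decreasing $c$ to cover the finitely many small values of $j$.
\end{proof}

Next, we fit two quasiconvex functions to a separated set. The following lemma supplies the curvature of their level sets.

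\begin{lemma}\label{psi}
Suppose that $I(\delta)<+\infty$ and let $\tilde\delta(s)\coloneqq\frac12\sqrt{\delta(8s)}$. Then $I(\tilde\delta)<+\infty$. Moreover, there is a strictly convex, increasing, Lipschitz function $\psi\colon[0,\infty)\to[0,\infty)$ such that $\psi\le C\tilde\delta$ on $[0,2]$ for some constant $C$, and
\begin{equation}\label{unifconv}
\psi\big(\tfrac12|z+z'|\big)\le\tfrac12\psi(|z|)+\tfrac12\psi(|z'|)-\delta(|z-z'|),\qquad|z|,|z'|\le2 .
\end{equation}
\end{lemma}

\begin{proof}
Passing from $\delta$ to $\tilde\delta$ replaces $h(u)$ by $1+h(u-3)/2$, which proves the first claim. Define
\[
\Psi(t)\coloneqq\sum_{i\ge1}4^i\delta(2^{3-i})(t-4^{-i})^+ .
\]
Set $\psi(s)\coloneqq\Psi(s^2)$ on $[0,2]$ and extend $\psi$ to a strictly convex Lipschitz function on $[0,\infty)$.

Since $h(u)/u\to\infty$, the sum $\sum_i4^i\sqrt{\delta(2^{3-i})}$ is finite. Only indices with $2^{-i}<s$ contribute to $\Psi(s^2)$, so $\psi\le C\tilde\delta$ on $[0,2]$. For $s\in(0,2]$, the single term with $2^{1-i}<s\le2^{2-i}$ shows that $\psi(s)\ge\delta(2s)$. Finally, $\Psi$ is convex with $\Psi(0)=0$, hence superadditive. By the parallelogram identity,
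\[
\psi\big(\tfrac12|z+z'|\big)+\psi\big(\tfrac12|z-z'|\big)\le\Psi\big(\tfrac12|z|^2+\tfrac12|z'|^2\big)\le\tfrac12\psi(|z|)+\tfrac12\psi(|z'|),
\]
and \eqref{unifconv} follows.
\end{proof}

The envelope in the next lemma is an ordinal variant of the construction of \cite{afriat}.

\begin{lemma}\label{envelope}
In the setting of Lemma~\ref{psi}, let $E$ be $\tilde\delta$-separated with $\diam E\le2$, and let $b>0$ be sufficiently small. Put
\[
\varphi^\pm_{p,\ell}(z)\coloneqq\pm\ell(z)+b\,\psi(|z-p|),\qquad(p,\ell)\in\K,\ z\in\R^d .
\]
There is a strictly increasing $1$-Lipschitz function $\kappa\colon\R\to\R$ such that the functions
\[
f^\pm(z)\coloneqq\max_{(p,\ell)\in\K}\Big(\pm\tfrac12\tau(p)+\kappa\big(\varphi^\pm_{p,\ell}(z)\big)\Big)
\]
have the following property: if $p\in E$, $z\in\R^d$, $f^+(z)\le f^+(p)$ and $f^-(z)\le f^-(p)$, then $z=p$.
\end{lemma}

\begin{proof}
For small $b$, we have $b\,\psi(|q-p|)\le\frac12|\ell(q)|$ for all $(p,\ell)\in\K$ and $q\in E$. By \eqref{sep}, $\varphi^\pm_{p,\ell}(q)$ then has the sign of $\pm(\tau(q)-\tau(p))$, and its absolute value is at least $\frac12|\tau(q)-\tau(p)|$. Let $\Lambda\ge1$ be an upper bound for all these values.

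For $u>0$, let $\kappa_0(u)$ be the minimum of $1$ and
\[
\inf\big\{\tfrac12|\tau(q)-\tau(p)|\ \big|\ (p,\ell)\in\K,\ q\in E,\ \max\{\varphi^+_{p,\ell}(q),\varphi^-_{p,\ell}(q)\}\ge u\big\}.
\]
The function $\kappa_0$ is nondecreasing. It is positive because the constraint set is compact and excludes $q=p$. Define $\kappa(u)\coloneqq u$ for $u\le0$ and $\kappa(u)\coloneqq\Lambda^{-1}\int_0^u\kappa_0(v)\,dv$ for $u>0$. Then $\kappa\le\kappa_0$ on $(0,\Lambda]$. Considering each sign of $\varphi^\pm_{p,\ell}(q)$ separately, we obtain
\[
\kappa\big(\varphi^\pm_{p,\ell}(q)\big)\le\pm\tfrac12(\tau(q)-\tau(p)),
\]
with equality for $p=q$. Hence $f^\pm=\pm\tau/2$ on $E$.

Let $p,z$ be as in the statement and pick $(p,\ell)\in\K$. Then $\varphi^+_{p,\ell}(z)\le0$ and $\varphi^-_{p,\ell}(z)\le0$. Adding these inequalities gives $\psi(|z-p|)\le0$, so $z=p$.
\end{proof}

We can now state and prove the first main result.

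\begin{theorem}\label{thm1}
Let $\delta$ be a modulus with $I(\delta)<+\infty$, let $\mu$ be a Borel probability measure on $\W$, and let $\varepsilon\in(0,1)$. There are quasiconvex risk measures $\rho_1,\rho_2$ on $L^\infty$ such that
\begin{enumerate}[(i)]
\item both are strictly monotone, cash-subadditive, weak$^\ast$ continuous and $\delta$-diversifying;
\item each feasible problem $(\PP(r))$ has a unique solution $w(r)$, and $r\mapsto w(r)$ is a homeomorphism from a compact interval onto $\Eff$;
\item $\mu(\Eff)>1-\varepsilon$.
\end{enumerate}
In particular, the frontier can be a simple arc with $\vol(\Eff)>(1-\varepsilon)\vol(\W)$.
\end{theorem}

\begin{proof}
Take a cube $Q_0\supseteq\W+[0,1]^d$. By Proposition~\ref{bigset}, it contains a $\tilde\delta$-separated set $E_0$ with $\vol(Q_0\setminus E_0)<\varepsilon$. By Fubini's theorem,
\[
\int_{[0,1]^d}\mu\{w\mid w+z\notin E_0\}\,dz\le\vol(Q_0\setminus E_0)<\varepsilon .
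\]
Hence, for some $z$, the $\tilde\delta$-separated set $E\coloneqq(E_0-z)\cap\W$ satisfies $\mu(E)>1-\varepsilon$. We apply Lemma~\ref{envelope} to $E$. It remains to extend $f^\pm$ from portfolios to risk measures.

For $Y\in L^\infty$, let $\pi(Y)\in\V$ be such that $\pi(Y)^\T X$ is the orthogonal projection of $Y$ onto $\{v^\T X\mid v\in\V\}$ in $L^2(\Q)$. By Assumption~\ref{market}, $\pi$ is well defined and vanishes on constants. It has the form $\pi(Y)=\E^\Q[\xi Y]$ for a bounded random vector $\xi$. Fix $w^0\in\W$ and set $\Pi(Y)\coloneqq w^0+\pi(Y-(w^0)^\T X)$. Then $\Pi(w^\T X)=w$ for $w\in\W$.

The convex functions $\varphi^\pm_{p,\ell}$ have a common Lipschitz constant $A$. With $K\coloneqq2A\|\xi\|_\infty$, define
\begin{equation}\label{atoms}
\varrho^\pm_{p,\ell}(Y)\coloneqq m-\E^\Q[Y]+\frac1K\,\varphi^\pm_{p,\ell}(\Pi(Y)).
\end{equation}
These functionals are convex and translative. For $Y\le Y'$, they satisfy $\varrho^\pm_{p,\ell}(Y)-\varrho^\pm_{p,\ell}(Y')\ge\frac12\E^\Q[Y'-Y]$. So they are strictly monotone convex risk measures. Let $\rho_1\coloneqq\rho^+$ and $\rho_2\coloneqq\rho^-$, where
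\begin{equation}\label{rho}
\rho^\pm(Y)\coloneqq\frac1K\max_{(p,\ell)\in\K}\Big(\pm\tfrac12\tau(p)+\kappa\big(K\varrho^\pm_{p,\ell}(Y)\big)\Big).
\end{equation}

Since $\kappa$ is strictly increasing and the maximum is attained, $\rho^\pm$ is quasiconvex and strictly monotone. It is cash-subadditive because $\kappa$ is $1$-Lipschitz. It is weak$^\ast$ continuous because it is a continuous function of $(\E^\Q[Y],\Pi(Y))$. For $w,w'\in\W$, \eqref{unifconv} gives
\[
K\varrho^\pm_{p,\ell}\Big(\tfrac12(w+w')^\T X-\tfrac bK\delta(|w-w'|)\Big)=\varphi^\pm_{p,\ell}\big(\tfrac{w+w'}2\big)+b\,\delta(|w-w'|)\le\max\{\varphi^\pm_{p,\ell}(w),\varphi^\pm_{p,\ell}(w')\}.
\]
Hence $\rho^\pm$ is $\delta$-diversifying. This proves (i), and (ii) follows from Lemma~\ref{basic}(ii). Finally, $g_1=f^+/K$ and $g_2=f^-/K$ on $\W$. So $E\subseteq\Eff$ by Lemma~\ref{envelope} and \eqref{effchar}, which proves (iii).
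\end{proof}

\begin{remark}
Let $\mu$ be the uniform distribution in Theorem~\ref{thm1}. Consider any other pair of risk measures, one of which is convex after a change of scale. By Proposition~\ref{convexnull}, its frontier misses almost every point of $\Eff$. Thus the family $(\PP(r))_{r\in\R}$ cannot be reproduced by a convex one, even if both risk measures are replaced and the caps are relabeled.
\end{remark}

\subsection{Second main result: establishing sharpness}\label{sect2}

We now show that the condition $I(\delta)<+\infty$ cannot be weakened. The proof reduces to the plane, where we use the following packing lemma twice: once for heights and once for slopes.

\begin{lemma}\label{packing}
Let $([v_p,u_p])_p$ be nondegenerate bounded intervals, indexed by a linearly ordered set, such that $v_p$ and $u_p$ are both nondecreasing in $p$. Say that $p$ has \emph{type} $(R,i)\in2^\Z\times\Z$ if $R<u_p-v_p\le2R$ and $iR\le v_p<(i+1)R$. Then the sum of $R$ over all types $(R,i)$ that occur is at most $18\,\big|\bigcup_p(v_p,u_p)\big|$.
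\end{lemma}

\begin{proof}
Choose one interval of each type that occurs. By monotonicity, no interval lies in the interior of another. Hence, if the middle thirds of two intervals meet, their lengths differ by a factor of at most $2$. A given point therefore lies in the middle thirds of chosen intervals for at most two values of $R$, and for at most three values of $i$ for each $R$. Integrating this bound proves the claim.
\end{proof}

Let $E\subseteq\R^2$ be compact and let $\tau\colon E\to\R$ be continuous and injective. Write $p=(x_p,y_p)$, and write $p\prec q$ if $\tau(p)<\tau(q)$. Suppose that there are affine functions $L_p$, $p\in E$, with uniformly bounded slopes, such that
\begin{equation}\label{lines}
y_q\le L_p(x_q)\ \text{ for }q\preceq p,\qquad y_q\ge L_p(x_q)\ \text{ for }q\succeq p .
\end{equation}
With the conventions $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$, define
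\[
U_p(x)\coloneqq\min\big\{y\mid(x,y)\in\conv\{q\succeq p\}\big\},\qquad V_p(x)\coloneqq\max\big\{y\mid(x,y)\in\conv\{q\preceq p\}\big\}.
\]
The function $U_p$ is convex, $V_p$ is concave, both are nondecreasing in $p$, and $V_p\le L_p\le U_p$ with equality at $x_p$. The gap $D_p\coloneqq U_p-V_p$ is nonnegative and convex, and it vanishes at $x_p$. By compactness and Carath\'eodory's theorem, $U_p(x)$ and $-V_p(x)$ are lower semicontinuous in $(p,x)$. This ensures the measurability needed below. Let
\[
S_p(R)\coloneqq\big|\{x\mid D_p(x)\le R\}\big|,\qquad R>0,
\]
be the length of the interval over which the two convex hulls are within vertical distance $R$. The function $S_p$ is concave and nondecreasing, so $S_p(R)\le S_p(2R)\le2S_p(R)$. The next estimate says that $S_p(R)$ can shrink only slowly as $R\downarrow0$.

\begin{proposition}\label{square}
There is an absolute constant $C$ such that, with $0/0\coloneqq0$,
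\[
\int_E\sum_{R\in2^\Z}\Big(\frac{S_p(2R)-S_p(R)}{S_p(2R)}\Big)^2dp\le C\vol\big((\conv E)\setminus E\big).
\]
\end{proposition}

\begin{proof}
The letter $C$ denotes absolute constants. Let $s_p(R)\coloneqq\max\{s\ge0\mid D_p(x_p+s)\le R\}$ be the part of $S_p(R)$ to the right of $x_p$, and put $\Delta_p(R)\coloneqq s_p(4R)-s_p(2R)$. By left-right symmetry, it suffices to bound $\sum_R\int_E\Delta_p(R)^2/S_p(4R)^2\,dp$.

\emph{Step 1: reduction to a cluster.} Since $s_p$ is concave and nonnegative,
\begin{equation}\label{concave}
\Delta_p(R)\le2\big(s_p(2R)-s_p(R)\big)\le2s_p(R).
\end{equation}
The set $\{x>x_p\mid R<D_p(x)\le2R\}$ has length $s_p(2R)-s_p(R)$. By Fubini's theorem,
\[
\sum_R\int_E\frac{\Delta_p(R)^2}{S_p(4R)^2}\,dp\le2\int_\R\sum_{R,i}\int_{\CC(x,R,i)}\frac{\Delta_p(R)}{S_p(4R)^2}\,dp\,dx,
\]
where the \emph{cluster} $\CC(x,R,i)$ consists of all $p\in E$ with $x_p<x$ for which $[V_p(x),U_p(x)]$ has type $(R,i)$. If $D_p(x)<+\infty$, then the segment $\{x\}\times(V_p(x),U_p(x))$ lies in $(\conv E)\setminus E$. By Lemma~\ref{packing}, it is therefore enough to prove that every nonempty cluster $\CC=\CC(x,R,i)$ satisfies
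\begin{equation}\label{cluster}
\int_\CC\frac{\Delta_p}{S_p(4R)^2}\,dp\le CR,\qquad\text{where }\Delta_p\coloneqq\Delta_p(R).
\end{equation}

We replace the abscissa $x'$ by $t\coloneqq x-x'$ and regard $L_p,U_p,V_p,D_p$ as functions of $t$. Write $L_p(t)=\alpha_p+\beta_pt$. A vertical translation and a shear that fixes the line $t=0$ preserve areas and the functions $D_p$. So we may assume that
\[
0\le V_p(0)\le\alpha_p\le U_p(0)\le3R\quad(p\in\CC),\qquad\inf_{p\in\CC}\beta_p=0 .
\]
Put $\Theta\coloneqq\sup_{p\in\CC}\beta_p$. For $p\in\CC$, we have $s_p(R)<t_p\le s_p(2R)$. Together with \eqref{concave}, this gives
\begin{equation}\label{three}
\Delta_p\le2t_p,\qquad D_p(t_p)=0,\qquad D_p(-\Delta_p)\le4R .
\end{equation}

\emph{Step 2: crossing lines open the gap.} Given $p\in\CC$, choose $q\in\CC$ with $|\beta_q-\beta_p|\ge\Theta/3$. If $q\succeq p$, then $V_p\le V_q\le L_q$, so $D_p\ge L_p-L_q$. If $q\prec p$, then $U_p\ge U_q\ge L_q$, so $D_p\ge L_q-L_p$. In both cases, $D_p$ dominates an affine function whose value at $0$ is at least $-3R$ and whose slope is at least $\Theta/3$ in absolute value. Evaluate it at $t_p$ or at $-\Delta_p$, according to the sign of the slope. By \eqref{three}, we get
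\begin{equation}\label{cross}
\Theta\Delta_p\le21R .
\end{equation}

\emph{Step 3: intervals of slopes.} For $p\in\CC$, define
\[
u_p\coloneqq\inf\Big\{\frac{y_q+R}{t_q}\ \Big|\ q\in E,\ q\succeq p,\ t_q>0\Big\},\qquad v_p\coloneqq\sup\Big\{\frac{y_q-4R}{t_q}\ \Big|\ q\in E,\ q\preceq p,\ t_q>0\Big\}.
\]
Both are nondecreasing in $p$. By \eqref{lines}, the first quotient is at least $\beta_p+R/t_q$ and the second is at most $\beta_p-R/t_q$. Hence both extrema are attained, $v_p<\beta_p<u_p$, and the extremal points satisfy $t_q\ge R/\omega_p$, where $\omega_p\coloneqq u_p-v_p$.

Using the convexity of $U_p$ and the concavity of $V_p$ between $t=0$ and the respective extremal points, we get
\[
U_p(t)\le3R+u_pt,\qquad V_p(t)\ge v_pt,\qquad0\le t\le R/\omega_p .
\]
Thus $D_p\le4R$ on $[0,R/\omega_p]$, and so $S_p(4R)\ge R/\omega_p$. On the other hand, taking $q=p$ in both definitions gives $\omega_p\le5R/t_p$. With \eqref{three} and \eqref{cross}, we conclude that
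\begin{equation}\label{pointwise}
0<t_p\le\frac{5R}{\omega_p},\qquad\frac{\Delta_p}{S_p(4R)^2}\le\frac{21\,\omega_p^2}{R\max\{\Theta,\omega_p\}} .
\end{equation}

\emph{Step 4: points with $\omega_p\le2\Theta$.} Such points exist only if $\Theta>0$. Suppose that $[v_p,u_p]$ has type $(\omega,j)$. Then $0\le\beta_p-j\omega\le3\omega$. Since $y_p=\alpha_p+\beta_pt_p$, the point $p$ lies in the parallelogram
\[
0\le t\le5R/\omega,\qquad0\le y-j\omega t\le18R .
\]
By \eqref{pointwise}, the points of this type contribute at most $CR\omega/\Theta$ to \eqref{cluster}. All the intervals considered in this step lie in $[-2\Theta,3\Theta]$. By Lemma~\ref{packing}, the total contribution is at most $CR$.

\emph{Step 5: points with $\omega_p>2\Theta$.} Since $v_p<\beta_p<u_p$ and $\beta_p\in[0,\Theta]$, at least one of $u_p$ and $-v_p$ lies in $[\omega_p/2,2\omega_p]$. We treat the points for which $u_p$ does. The others are treated in the same way, using the monotonicity of $v_p$.

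For dyadic $\omega$, let $\CC_\omega$ be the set of these points with $\omega<u_p\le2\omega$. On a nonempty class $\CC_\omega$, we have $\omega/2<\omega_p\le4\omega$, and hence $\omega>\Theta/2$ and $t_p\le10R/\omega$. Put
\[
e_\omega\coloneqq10\,\Theta R/\omega,\qquad o_\omega\coloneqq\sup_{p\in\CC_\omega}\alpha_p-\inf_{p\in\CC_\omega}\alpha_p .
\]
Summing over the nonempty classes, we have $\sum_\omega e_\omega\le40R$.

Since $u_p$ is monotone, the classes follow one another in the order $\prec$. If $p\in\CC_\omega$, $q\in\CC$ and $p\prec q$, then $y_p\le L_q(t_p)$ gives $\alpha_p\le\alpha_q+e_\omega$. All $\alpha_p$ lie in $[0,3R]$, so telescoping over any finite set of classes yields
\[
\sum_\omega o_\omega\le3R+\sum_\omega e_\omega\le43R .
\]
The class $\CC_\omega$ lies in a rectangle with sides $10R/\omega$ and $o_\omega+e_\omega$. By \eqref{pointwise}, the integrand in \eqref{cluster} is at most $84\omega/R$ on this class. So these classes contribute at most $C\sum_\omega(o_\omega+e_\omega)\le CR$. This proves \eqref{cluster}.
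\end{proof}

The second main result follows by combining this estimate with Hardy's inequality.

\begin{theorem}\label{thm2}
Let $\delta$ be a modulus with $I(\delta)=+\infty$. If at least one of $\rho_1,\rho_2$ is $\delta$-diversifying, then $\vol(\Eff)=0$.
\end{theorem}

\begin{proof}
By symmetry, let $\rho_1$ be $\delta$-diversifying. We assume that $\vol(\Eff)>0$ and show that $I(\delta)<+\infty$. By Lemma~\ref{basic}(i), at most two points of $\Eff$ minimize $g_1$ or $g_2$ over $\W$. Choose a compact set $F\subseteq\Eff$ of positive volume that avoids them.

Fix $p\in F$ and consider the convex sets
\[
A\coloneqq\{z\in\R^d\mid g_1(z)\le g_1(p)\},\qquad B\coloneqq\{w\in\W\mid g_2(w)\le g_2(p)\}.
\]
By \eqref{effchar}, $A\cap B=\{p\}$. As $B$ contains a nondegenerate segment that starts at $p$, it misses the interior of $A$. Since $|v^\T X|\le|v|\,\|X\|_\infty$, monotonicity and Definition~\ref{divers} give a constant $c>0$, independent of $p$, with the following property: for each $q\in A\cap\W$, the set $A$ contains the closed ball with center $(p+q)/2$ and radius $c\,\delta(|q-p|)/2$. In particular, $A$ has interior points. So there is a unit vector $\nu$ with $\nu^\T(z-p)\le0$ on $A$ and $\nu^\T(z-p)\ge0$ on $B$. By Lemma~\ref{basic}(i), every $q\in F$ satisfies
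\begin{equation}\label{normals}
g_1(q)<g_1(p)\ \Rightarrow\ \nu^\T(q-p)\le-c\,\delta(|q-p|),\qquad g_1(q)>g_1(p)\ \Rightarrow\ \nu^\T(q-p)\ge0 .
\end{equation}

The pairs $(p,\nu)$ with $p\in F$ and $|\nu|=1$ that satisfy \eqref{normals} for all $q\in F$ form a compact set. Every unit vector has a coordinate of absolute value at least $d^{-1/2}$. Hence, after permuting and reflecting the coordinates, there is a compact set $F'\subseteq F$ of positive volume on which we may take $\nu_d\ge d^{-1/2}$. By Fubini's theorem, some plane parallel to the first and last axes meets $F'$ in a compact set $E$ of positive area. In this plane, with $\tau\coloneqq g_1$, the hyperplanes in \eqref{normals} give lines $L_p$ with bounded slopes that satisfy \eqref{lines} and
\[
y_q\le L_p(x_q)-c\,\delta(|x_q-x_p|),\qquad q\preceq p .
\]
The function $\hat\delta(s)\coloneqq\frac12\int_0^s\delta(v)\,dv$ is convex, and $\frac s4\delta(\frac s2)\le\hat\delta(s)\le\delta(s)$ on $[0,2]$. Passing to the convex hull of $\{q\preceq p\}$, we obtain
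\begin{equation}\label{gap}
D_p(x)\ge L_p(x)-V_p(x)\ge c\,\hat\delta(|x-x_p|).
\end{equation}

Choose a Lebesgue density point $p$ of $E$ at which the sum in Proposition~\ref{square} is finite. The set $E$ meets each of the four open sectors cut out by $L_p$ and the vertical line through $p$. Hence $D_p$ is finite near $x_p$, and $S_p(R)>0$ for all $R>0$. Put
\[
\sigma_k\coloneqq\log_2\frac{S_p(1)}{S_p(2^{-k})},\qquad k\ge0 .
\]
Since $-\log_2(1-\eta)\le2\eta$ for $\eta\in[0,\frac12]$, the increments of $(\sigma_k)$ are square summable. Hardy's inequality \citep[Theorem~326]{hlp} gives
\[
\sum_{k\ge1}\frac{\sigma_k^2}{k^2}\le4\sum_{k\ge1}(\sigma_k-\sigma_{k-1})^2<+\infty .
\]

By \eqref{gap}, $D_p(x_p\pm2^{1-j})\ge c\,2^{-j-1-h(j)}$ for $j\ge1$. So there is a constant $C>0$ such that $k>h(j)+j+C$ implies $S_p(2^{-k})\le2^{2-j}$ and $j\le\sigma_k+C$. Therefore
\[
\sum_{j\ge1}\frac j{h(j)+j+C+1}\le\sum_{j\ge1}\ \sum_{k>h(j)+j+C}\frac j{k^2}\le\sum_{k\ge1}\frac{(\sigma_k+C)^2}{k^2}<+\infty .
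\]
The terms on the left tend to zero, so $h(j)\ge j+C+1$ for large $j$. Hence $\sum_jj/h(j)<+\infty$, that is, $I(\delta)<+\infty$.
\end{proof}

\begin{remark}
Theorems~\ref{thm1} and~\ref{thm2} leave no intermediate case. The supremum of $\vol(\Eff)/\vol(\W)$ over all pairs of $\delta$-diversifying risk measures is $1$ if $I(\delta)<+\infty$ and $0$ otherwise. The criterion depends neither on the number $n\ge3$ of assets nor on the market.
\end{remark}

\section{Examples}\label{examples}

We finish by evaluating the criterion and by carrying the construction over to two standard settings.

\subsection{Explicit moduli}

Only the behavior of $\delta$ near $0$ matters. If $\delta(s)=s^a$ near $0$, then $h(u)=au$ for large $u$, so $I(\delta)=+\infty$. Thus a power-type benefit from diversification for either party makes the frontier a null set, with no convexity assumption. If
\[
\delta(s)=\exp\big(-(\log(1/s))^a(\log\log(1/s))^b\big)
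\]
near $0$, with $a>0$ and $b\in\R$, then frontiers of positive volume exist exactly when $a>2$, or when $a=2$ and $b>1$.

\subsection{Law-invariant risk measures}

Let $U$ be uniformly distributed on $(0,1)$ and let $\zeta(u)\coloneqq\frac32-u$. Suppose that $X=\chi(U)$, where $\chi_1,\ldots,\chi_n$ are continuous, nondecreasing, linearly independent functions on $[0,1]$ with $\int_0^1\chi_i\zeta\,du=1$. Suitable multiples of $1$, $1+u$ and $(u-\frac12)^+$ give a bond, a stock and a call option on the stock. Assumption~\ref{market} holds with $d\Q/d\mathbb P=\zeta(U)$ and $m=1$. We show that, in such a market, Theorem~\ref{thm1} holds with \emph{law-invariant} risk measures, if weak$^\ast$ continuity is replaced by Lipschitz continuity in the $L^1$ norm.

The map $v\mapsto v^\T\chi$ is injective on $\V$, and its range does not contain the constant $1$. Since polynomials are dense in $L^2(0,1)$, there is a polynomial $\xi\colon[0,1]\to\V$ with $\int_0^1\xi\,du=0$ and $\int_0^1(v^\T\chi)\,\xi\,du=v$ for all $v\in\V$. Let $q_Y$ be the quantile function of $Y$. In \eqref{atoms}, replace $\E^\Q[Y]$ and $\Pi(Y)$ by
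\[
\int_0^1q_Y\zeta\,du\qquad\text{and}\qquad w^0+\int_0^1\big(q_Y-(w^0)^\T\chi\big)\xi\,du .
\]
Since $q_{w^\T X}=w^\T\chi$ for $w\in\W$, the values on portfolio returns do not change.

Each $\varphi^\pm_{p,\ell}$ is a supremum of affine functions with gradients $\vartheta$ satisfying $|\vartheta|\le A$. Hence the modified $\varrho^\pm_{p,\ell}$ is a supremum of functionals of the form
\[
Y\mapsto\text{constant}-\int_0^1q_Y\,\big(\zeta-\vartheta^\T\xi/K\big)\,du .
\]
For large $K$, every weight $\zeta-\vartheta^\T\xi/K$ is a decreasing probability density with values in $[\frac14,2]$. Up to the constant, these functionals are spectral risk measures, which are convex and translative \citep{acerbi}. The bounds on the weights make $\varrho^\pm_{p,\ell}$ strictly monotone and $2$-Lipschitz in the $L^1$ norm. The proof of Theorem~\ref{thm1} now continues from \eqref{rho} as before.

\subsection{The Edgeworth box}

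Consider two consumers who share an endowment $e\in(0,\infty)^d$ of $d\ge2$ goods. An allocation is a point $z$ of the box $[0,e]$; the first consumer receives $z$ and the second receives $e-z$. We show that, for every $\varepsilon\in(0,1)$, there are continuous, strictly increasing, strictly quasiconcave utility functions for which the Pareto optimal allocations occupy more than the fraction $1-\varepsilon$ of the box.

Choose units so that $|e|\le2$, and choose orthonormal coordinates $(x,y)$ with the $y$-axis in the direction $(1,\ldots,1)$. Take a rectangular cell $Q_0$ containing the box, with a base so wide that $|\nabla H|\le1/(2\sqrt d)$ for all $H\in\HH(Q_0)$. Fix a modulus $\delta$ with $I(\delta)<+\infty$. Proposition~\ref{bigset} gives a $\tilde\delta$-separated subset $E$ of the box whose relative volume exceeds $1-\varepsilon$.

Apply Lemma~\ref{envelope} with $b$ so small that the Lipschitz constant of $b\psi$ is less than $1/(2\sqrt d)$. Then each $\varphi^+_{p,\ell}$ is strictly increasing in every good, each $\varphi^-_{p,\ell}$ is strictly decreasing in every good, and all are strictly convex. The utilities $z\mapsto-f^-(z)$ and $z'\mapsto-f^+(e-z')$ therefore have the required properties, and every point of $E$ is Pareto optimal. By the argument of Lemma~\ref{basic}(ii), the contract curve is still a simple arc.

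\end{document}
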